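# Wandering Exponents for Detecting Target Curves on the Image Lattice: When Is a Generic Model Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuille, Coughlan, Wu and Zhu showed that, on a search tree, replacing the true prior for a road by a generic prior lowers an order parameter by a Kullback-Leibler divergence. We ask what property of the road decides, on the image lattice, whether the generic model can find it at low contrast. The answer is how far the road wanders, and the critical distance is $n^{2/3}$ in $n$ steps. We prove that if the road wanders no further than this, then the generic model recovers a positive fraction of it at every nonzero contrast. If the road spreads out with any larger exponent, then at low contrast the generic model recovers only $N^{1/3+o(1)}$ of its $N$ pixels, while the high-level model still recovers a positive fraction. For "Roman" roads, whose straight sections have lengths with tail exponent $\alpha$, the change occurs exactly at $\alpha=3/2$. The results hold for dynamic programming in exponential clutter and for posterior sampling in gamma clutter.

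**Keywords:** Bayesian inference, curve detection, generic models, last passage percolation, pinning

## 1. Introduction

This paper asks which curves can be found in clutter by a model that knows nothing about their shape. Consider an "English" road, which turns constantly, and a "Roman" road, which has long straight sections. The English road has the higher entropy, but the Roman road strays further from its starting column. Which of these properties matters when the road is faint?

Yuille et al. (2001) studied the value of shape knowledge in the road model of Geman and Jedynak (1996). They compared the true *high-level* prior $P_H$ with a *generic* prior $P_G$, obtained from it by Amari projection. On a tree they derived order parameters with $K_H-K_G=D(P_H\|P_G)$. These define an *Easy* regime where both models succeed, a *Challenging* regime where only the high-level model succeeds, and an *Ultra* regime where neither does. In that theory every road of positive entropy is in the Ultra regime at low contrast. The analysis leaves out paths that lie partly on the road.

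On the lattice, paths can leave the road and rejoin it, and we show that this changes the answer. We measure success by the fraction of the road recovered. There is then no Ultra regime (Theorem 1), and a Challenging regime is absent for some roads (Theorem 2) and present for others (Theorem 3).

A rough calculation suggests the criterion. Suppose the road moves sideways by $n^\zeta$ in $n$ rows. A path that follows it on this scale loses about $n^{2\zeta-1}$ in reward, because slanted paths have fewer clutter pixels to choose from. It gains from about $n^{1-\zeta}$ contacts with the road. The two balance at $\zeta=2/3$. We prove that this is the critical exponent, and we settle the critical case for Roman roads (Theorem 4).

The closest earlier result is the solution of the slow bond problem by Basu et al. (2014). They proved that an arbitrarily weak *straight* defect attracts the optimal path in last passage percolation, as had been predicted in the physics literature (e.g. Hwa and Nattermann, 1995). We take from them the strategy of averaging over translates of the defect and adding improvements from many scales. We construct the improvements differently, using the local description of geodesics by Dauvergne, Sarkar and Virág (2022).

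For a random walk road, Kim and Lamacraft (2024) argued from scaling and simulations that a mismatched observer succeeds at every contrast. McCulloch and Nahum (2026) argue that diffusive motion of the target is irrelevant at large scales. Theorem 2 proves a statement of this kind for a class of roads that includes random walks. Moving defects have also been studied in the absence of clutter (Katifori and Nelson, 2006; Birkner and Sun, 2010). We know of no earlier result in which the wandering of the defect decides whether there is a transition.

Section 2 defines the models and treats the high-level prior. Sections 3 and 4 treat the generic prior on the two sides of the exponent $2/3$. Section 5 applies the results to Roman roads. The Appendix states the known results about clutter that we use.

## 2. Road Tracking on the Pyramid

### 2.1. Roads and Images

We use the pyramid with two moves. Pixels are pairs $(x,t)$ with $t\ge0$ and $x\equiv t \pmod 2$. A path moves from $(x,t)$ to $(x\pm1,t+1)$. The road $\gamma$ starts at $\gamma_0=0$. Under $P_H$ its moves are stationary and ergodic, with mean zero. The Amari projection of $P_H$ onto factorizable priors is therefore the uniform prior, which we call $P_G$.

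Given the road, the intensities $I(x,t)$ in rows $1,\dots,N$ are independent. They have law $P_{\rm on}$ on the road and $P_{\rm off}$ elsewhere. We consider two imaging models, each with a contrast $\varepsilon>0$.

* **Exponential model.** $P_{\rm off}$ and $P_{\rm on}$ are exponential with means $1$ and $1+\varepsilon$. The *score* of a pixel is $I-2$. We put $\kappa=1$.
* **Gamma model.** $P_{\rm off}$ and $P_{\rm on}$ are gamma with unit scale and shapes $\kappa$ and $\kappa-1$, where $\kappa=1+1/\varepsilon$. The score is $\psi(\kappa/2)-\log I$, where $\psi$ is the digamma function.

In the first model $\log(P_{\rm on}/P_{\rm off})$ is an increasing affine function of the score. In the second it is the score plus a constant. In both, the scores can be written as
$$\omega(x,t)+\xi_t\,1\{x=\gamma_t\}.\tag{1}$$
Here the clutter $\omega$ is i.i.d., the $\xi_t\ge0$ are i.i.d. with mean $\varepsilon$, and $\omega,\xi,\gamma$ are independent. In the exponential model $\xi$ is $0$ with probability $1/(1+\varepsilon)$, and is otherwise exponential with mean $1+\varepsilon$. In the gamma model $\xi$ is exponential with mean $\varepsilon$. Both claims follow by comparing Laplace transforms. We extend $\omega$ to pixels outside the pyramid.

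### 2.2. Generic and High-Level Estimates

The *high-level estimate* $\pi_H$ is a path sampled from the posterior with prior $P_H$.

In the exponential model, the *generic estimate* $\pi_G$ is the path of largest total score. This is the dynamic programming estimate of Yuille et al. (2001). In the gamma model, $\pi_G$ is sampled from the posterior with prior $P_G$. In that model, therefore, *the two estimates differ only in the prior*.

The overlap of a path $\pi$ is $O(\pi)=\#\{1\le t\le N:\pi_t=\gamma_t\}$. An estimate *finds the road* if $\liminf_{N\to\infty} E\,O/N>0$.

To treat the models together, let $\oplus$ denote the maximum in the exponential model and $\log\sum\exp$ in the gamma model. The *value* of a set of paths is the $\oplus$ of their total scores, omitting the first pixel of each path. Let $\langle\cdot\rangle$ denote evaluation at the best path, or the average with weights $e^{\rm score}$, respectively. If the score of each path $\pi$ is raised by $g(\pi)$, convexity gives
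$$\langle g\rangle_{\rm before}\ \le\ \text{increase in value}\ \le\ \langle g\rangle_{\rm after}.\tag{2}$$

Let $L(u,v)$ be the value, in the clutter $\omega$ alone, of the paths from $u$ to $v$. Let $\Lambda^0_N$ and $\Lambda_N$ be the values of all paths from the apex to row $N$, for the scores $\omega$ and (1) respectively. Constants $c,C$ may change from line to line. Define
$$\sigma(T)=(T/\kappa^2)^{1/3},\qquad \theta(T)=\frac1{2\kappa\,\sigma(T)}.$$

**Lemma 1.** *There is an absolute constant $C$ with the following property. If $T\ge\max(64,\kappa^2)$, and $v$ lies at most $T$ rows below $u$ and $\Delta$ columns to its side, then*
$$E\exp\big\{[L(u,v)+2\theta(T)|\Delta|]/\sigma(T)\big\}\le C.$$

**Proof:** By symmetry we may apply (A1) of the Appendix with $i-j=|\Delta|$. Take $\lambda=1/\sigma(T)\le\kappa/4$. By Taylor expansion, the logarithm of the bound in (A1) is at most $-\lambda^2|\Delta|/\kappa+C\lambda^3T/\kappa^2$. In the gamma model this uses $\psi'(y)\ge1/y$ and $|\psi''(y)|\le C/y^2$ for $y\ge1/4$. Finally, $\lambda^3T/\kappa^2=1$. □

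Let $F_N$ be the largest of $0$ and the numbers $L(u,v)$, for $u,v$ in the pyramid of height $N$. There are $O(N^4)$ pairs, so Lemma 1 gives
$$EF_N\le CN^{1/3}\log N,\qquad E\Lambda_N^0\le CN^{1/3}\log N.\tag{3}$$

### 2.3. Tame and Wild Roads

We call the road **tame** if there is a constant $C_1$ such that
$$E|\gamma_n|\le C_1n^{2/3}\ \text{ for all } n,\qquad \liminf_{n\to\infty}P\Big(\max_{t\le n}|\gamma_t|\le\eta n^{2/3}\Big)>0\ \text{ for all }\eta>0.\tag{4}$$
Both conditions hold if $E\max_{t\le n}|\gamma_t|=o(n^{2/3})$. In particular, every irreducible Markov prior of finite order is tame, because the road is then a martingale with bounded steps plus a bounded term.

We call the road **wild** if there are $\zeta\in(2/3,1]$ and $C$ such that, for all $t\ge0$, all $n,M\ge1$ and all columns $y$,
$$\sum_{j=1}^M P\Big(\min_{t+(j-1)n<s\le t+jn}|\gamma_s-y|\le n^\zeta\ \Big|\ \gamma_0,\dots,\gamma_t\Big)\le CM^{1-\zeta}.\tag{5}$$
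For a road that spreads over $n^\zeta$ columns in $n$ rows, one expects the $j$th term to be of order at most $j^{-\zeta}$, which gives (5).

### 2.4. There Is No Ultra Regime

The high-level model succeeds whether the road is tame, wild or neither. The proof is a simple coarse-graining, in the spirit of Comets and Vargas (2006), Lacoin (2010) and Chatterjee and Zeitouni (2018).

**Theorem 1.** *In both imaging models, $\pi_H$ finds the road for every $\varepsilon>0$.*

**Proof:** By the ergodic theorem, $e_n=E\max_{t\le n}|\gamma_t|=o(n)$. Put $w=\lceil\sqrt{ne_n}\rceil$, so that $w/n\to0$ and $e_n/w\to0$. Fix $n$ large and let $m=\lfloor N/n\rfloor$.

Box $(j,z)$ has rows $(jn,(j+1)n]$ and columns $[(z-1)w,(z+2)w)$. The observer can simulate any of its pixels that lie outside the pyramid. Let $Y(j,z)$ be the sum over the box of $(\text{score}-E\omega)/(\varepsilon n)$. Choose integers $z_0=0,z_1,\dots,z_{m-1}$, with steps of size at most $n$, to maximize
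$$\sum_jY(j,z_j)-\tfrac14\sum_j|z_j-z_{j-1}|.$$
The choice $z_j=\lfloor\gamma_{jn}/w\rfloor$ gives an expected value of at least $(3/4-2e_n/w)m$.

If the terms $\xi_t$ are deleted, the exponential moment of order $20$ bounds the expected maximum by
$$\frac m{20}\Big(\log\sum_{i\in\mathbb Z}e^{-5|i|}+\frac{Cw}{\varepsilon^2n}\Big)\le \frac m{100}.$$
Hence the $\xi_t$ on road pixels in the chosen boxes have expected sum at least $0.7\,\varepsilon nm$. Take $A$ with $E(\xi-A)^+\le\varepsilon/5$. The expected number of road pixels in the chosen boxes is then at least $\varepsilon nm/(2A)$.

Guessing a uniform pixel in each row of these boxes is therefore correct in at least $cN$ rows on average. If $p_t$ is the posterior law of $\gamma_t$, it follows that $\sum_tE\max_xp_t(x)\ge cN$. By Cauchy-Schwarz, $E\,O(\pi_H)=\sum_tE\sum_xp_t(x)^2\ge c^2N$. □

## 3. Tame Roads: The Easy Regime

In this section we show that tame roads have no Challenging regime.

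**Theorem 2.** *In both imaging models, if the road is tame then $\pi_G$ finds it for every $\varepsilon>0$.*

Keeping a path near the road costs a constant times $n^{1/3}$ in each $n$ rows. We will show that each scale on which the path can make cheap detours repays a small multiple of $n^{1/3}$. Enough scales then repay the whole cost.

### 3.1. Cheap Bypasses

We first work in the scaling limit $\mathcal L$ of the clutter, the *directed landscape*; see (A3)–(A5). Its optimal paths are called geodesics.

Fix $0<a<b$ and $\tau>0$. Let $\Pi$ be a continuous path on a time window $J=[s,s+h]$, with end points $u,v$. We call $J$ **$\delta$-good** for $\Pi$ if $\max_J\Pi-\min_J\Pi<bh^{2/3}$ and there are points $w_1,w_2$, at times $s<t_1<t_2<s+h$, such that:

1. $t_2-t_1>\tau h$;
2. every geodesic from $w_1$ to $w_2$ stays in the interval $\max_J\Pi+(ah^{2/3},bh^{2/3})$;
3. $\mathcal L(u;w_1)+\mathcal L(w_1;w_2)+\mathcal L(w_2;v)>\mathcal L(u;v)-\delta h^{1/3}$.

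So a good window has a cheap bypass through columns that $\Pi$ does not use in that window. By compactness of geodesics (A4), the conditions are open in $(w_1,w_2)$, and these points may be taken rational.

**Lemma 2.** *There are $a,b,\tau$ with the following property. For every $\delta>0$ there is $p>0$ such that, if $\Pi$ is the geodesic from $(0,0)$ to $(0,1)$ and $0<s<1$, then*
$$\liminf_{h\to0}P([s,s+h]\text{ is $\delta$-good for }\Pi)\ge p.$$

It is essential that $a,b,\tau$ do not depend on $\delta$.

**Proof:** *Step 1: a bypass that costs nothing.* For rational $r$, let $\Pi_r$ be the geodesic from $(r,0)$ to $(r,1)$, and let $\mu(r)=\max\Pi_r$. By ordering of geodesics, $\mu$ is nondecreasing. The law of $\mu(r)-r$ does not depend on $r$, so $\mu(r)\to-\infty$ as $r\to-\infty$. Since $\Pi_0$ is not constant and has the flip symmetry, $P(\mu(0)>0)>0$.

On this event put $r_*=\inf\{r:\mu(r)\ge\mu(0)\}\le0$. Let $\Pi^-$ and $\Pi^+$ be the limits of $\Pi_r$ as $r\uparrow r_*$ and $r\downarrow r_*$. By (A4), the limits are uniform and both are geodesics from $(r_*,0)$ to $(r_*,1)$. We claim that
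$$\max\Pi^-<\mu(0)\le\max\Pi^+.$$
The second inequality is immediate. Suppose the first fails. Since $\mu(0)>r_*$, the maximum of $\Pi^-$ occurs at an interior time. By (A4), $\Pi_r$ agrees with $\Pi^-$ at that time for some rational $r<r_*$. This contradicts the definition of $r_*$.

Choose an interior arc of $\Pi^+$, with ends $w_1,w_2$, lying strictly to the right of $\max\Pi^-$. By (A4) it is part of some $\Pi_r$, so it is the only geodesic between its ends. Passing through $w_1$ and $w_2$ costs nothing.

Hence there are deterministic rational $a,b,\tau$ such that, with positive probability, $[0,1]$ is $\delta$-good for $\Pi^-$ for every $\delta>0$.

Now fix $\delta$. Goodness persists under small uniform changes of the path. Every geodesic from time $0$ to time $1$ with both ends in $(r,r_*)$ lies between $\Pi_r$ and $\Pi^-$. So there is a deterministic open interval $U\subset(-\infty,0)$ for which the following event $\mathcal E$ has positive probability: $[0,1]$ is $\delta$-good for every such geodesic with both ends in $U$.

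*Step 2: placing the ends.* Let $\Pi^*$ be the geodesic in (A5). Its ends $(x,y)$ maximize
$$\mathcal B(x)-\mathcal R(x)+\mathcal L(x,0;y,1)-\mathcal B(y)-\mathcal R(y).$$
Take a smooth $\varphi$ supported in $U$, with maximum $1$ and minimum $-1$. Replacing $\mathcal B$ by $\mathcal B+H\varphi$ adds $2H$ to this expression at some point of $U^2$, and adds at most $H$ outside $U^2$.

So for some deterministic $H$ there is positive probability that $\mathcal E$ holds and the modified maximizer lies in $U^2$. By the Cameron-Martin theorem, and independence of $\mathcal B$ from $(\mathcal L,\mathcal R)$, the same is true for $H=0$. Thus $p=P([0,1]\text{ is $\delta$-good for }\Pi^*)>0$.

*Step 3: small windows.* By (A5), the landscape and geodesic in $[s,s+h]$ converge in law, after rescaling, to $(\mathcal L,\Pi^*)$. The rescaled landscapes all have the same law. By Lusin's theorem, the convergence therefore holds jointly with any countable family of measurable functions of the landscape. We include the maxima and minima of the geodesics between rational points. Goodness is then an open condition, and the portmanteau theorem completes the proof. □

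### 3.2. Adding the Scales

We return to the lattice, with $n$ even. As in (A3), the point $(x,t)$ corresponds to a pixel in row $\lfloor tn\rfloor$ near column $c_1n^{2/3}x$. Values are measured in units of $c_2n^{1/3}$.

Let $\rho=(\rho_t)_{0\le t\le n}$ be any lattice path. Let $\Phi_n(\rho)\ge0$ be the expected increase in $L((0,0),(0,n))$ when the $\xi_t$ are added along $\rho$.

For a window $J=[s,s+h]$, put $\ell_J=c_1(hn)^{2/3}$ and $\rho_J=\rho_{\lfloor sn\rfloor}$. Given $B>0$, we call $J$ **calm** for $\rho$ if
$$|\rho_J|\le Bn^{2/3}\quad\text{and}\quad|\rho_{\lfloor tn\rfloor}-\rho_J|\le a\ell_J/4\ \text{ for all }t\in J.$$

**Lemma 3.** *There are $c_0,B_0>0$, depending only on the imaging model and $\varepsilon$, such that for every $k\ge1$ there is a finite family of windows with the following property. For all large even $n$ there are weights $p_J\ge0$, with $\sum_Jp_J\ge c_0k$, such that for every $B$ and $\rho$,*
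$$\sum_{x\ {\rm even},\ |x|\le(B+B_0)n^{2/3}}\Phi_n(\rho+x)\ \ge\ n\sum_{J\text{ calm for }\rho}p_J.\tag{6}$$

**Proof:** Put $\delta=\varepsilon\tau/(2bc_1c_2)$, and take $p$ from Lemma 2. Choose $b_0$ with $P(\max|\Pi|>b_0)\le p/4$. Let $E_J$ be the event that $J$ is $\delta$-good for $\Pi$ and $\max|\Pi|\le b_0$.

By Fatou's lemma, $\int_0^{1-h}P(E_{[s,s+h]})\,ds\ge p/2$ for all small $h$. Averaging over the offset of a grid of spacing $h$ gives a family of windows of length $h$, with disjoint interiors, for which $\sum_JhP(E_J)\ge p/2$. Take the union of such families for $k$ lengths satisfying
$$3b\,h_{i+1}^{2/3}<\tfrac12a\,h_i^{2/3}.\tag{7}$$

Use a coupling in which the convergence (A3) is almost sure. Fix rational points $w_1,w_2$ for each good window, and put $m_J=c_1n^{2/3}\max_J\Pi$. There is an almost surely finite $n_0$, not depending on $\rho$ or $B$, such that the following hold for $n\ge n_0$.

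(i) Take any set of good windows with disjoint interiors. Forcing the path through all their points $w_1,w_2$ lowers $L((0,0),(0,n))$ by at most $\sum_Jc_2\delta(|J|n)^{1/3}$.

(ii) For each good window, the path from $w_1$ to $w_2$ has on $\langle\cdot\rangle$-average at least $\tau|J|n$ pixels in the columns $m_J+(a\ell_J,b\ell_J)$.

For (i), force the path also through the points of $\Pi$ at the ends of the windows, and use condition 3 with (A3). There are only finitely many sets of windows to consider. Statement (ii) follows from conditions 1 and 2 and Lemma 5 in the Appendix.

Suppose that $n\ge n_0$. For each calm $J$ for which $E_J$ holds, let $X_J$ be the set of even $x$ with
$$\rho_J+x-m_J\in[3a\ell_J/4,\ (b+a/4)\ell_J].$$
For large $n$ we have $|X_J|\le b\ell_J$. Also $X_J$ lies in the range of summation in (6), with $B_0=c_1(b_0+2b)$. If $x\in X_J$ and $t\in J$, then
$$\rho_{\lfloor tn\rfloor}+x-c_1n^{2/3}\Pi(t)\in[a\ell_J/2,\ 3b\ell_J].$$
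By (7), these intervals are disjoint for windows of different lengths. So *for each $x$, the windows with $x\in X_J$ have disjoint interiors*, and we can use all their bypasses at once.

Do this for every $x$, and average over $\xi$. By (i) and the lower bound in (2), a window $J$ with $x\in X_J$ contributes at least
$$\varepsilon\,\langle\text{number of contacts with }\rho+x\text{ between }w_1\text{ and }w_2\rangle-c_2\delta(|J|n)^{1/3}.$$
Since $J$ is calm, each pixel counted in (ii) lies on $\rho+x$ for exactly one $x\in X_J$. Summing over $x$, the window therefore contributes at least
$$\varepsilon\tau|J|n-bc_1c_2\delta|J|n=\varepsilon\tau|J|n/2.$$

The increase in value is never negative, so we may discard the event $n<n_0$. This gives (6) with $p_J=\frac12\varepsilon\tau|J|\,P(E_J,\ n_0\le n)$. Once $P(n_0>n)\le p/4$, we have $\sum_Jp_J\ge\varepsilon\tau pk/8$. □

### 3.3. Following the Road

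A tame road may make rare large excursions, which are too expensive to follow immediately. We follow it at a bounded speed instead.

**Proof of Theorem 2:** Choose $q>0$ smaller than the lower limit in (4) for $\eta=c_1a/5$, and put $B=6C_1/q$. We will fix $k$, and then a large even $n$. Let $V$ be the largest even integer not exceeding $Bn^{2/3}$.

Put $z_0=0$. Let $z_{j+1}$ be the point of $[z_j-V,z_j+V]$ nearest to $\gamma_{2(j+1)n}$. The lag $D_j=|\gamma_{2jn}-z_j|$ satisfies
$$D_{j+1}+|z_{j+1}-z_j|\le D_j+|\gamma_{2(j+1)n}-\gamma_{2jn}|.$$
If $D_{j+1}>0$ then $|z_{j+1}-z_j|=V$. Summing and using (4), we get for every $m$
$$\frac1m\sum_{j=1}^mP(D_j>0)\le\frac{C_1(2n)^{2/3}}V\le\frac{2C_1}B.$$

Let $\rho^j_t=\gamma_{2jn+t}-z_j$, and let $J$ be a window from Lemma 3. For large $n$, the second condition for calmness holds with probability at least $q$. The probability that $D_j=0$ and the first condition fails is at most $C_1/B$. Hence
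$$\frac1m\sum_{j=1}^mP(J\text{ is calm for }\rho^j)\ge q-3C_1/B=q/2.\tag{8}$$

Take $m=\lfloor N/2n\rfloor-1$, and take $x$ in the range of (6). Consider the paths through $(z_j-x,2jn)$, $(z_j-x,(2j+1)n)$ and $(z_{j+1}-x,(2j+2)n)$, for $1\le j\le m$.

These points are independent of $\omega$ and $\xi$. By (A2), each of the two legs has expected clutter value at least $-C_Bn^{1/3}$. By translation invariance, the road adds $E\Phi_n(\rho^j+x)$ to the expected value of the first leg. It cannot lower the value of the second.

Average over the at most $2(B+B_0)n^{2/3}$ values of $x$. By (6) and (8),
$$E\Lambda_N\ \ge\ m\,n^{1/3}\Big(\frac{c_0kq}{4(B+B_0)}-2C_B\Big)-C(n),$$
where $C(n)$ accounts for the first and last rows. None of $c_0,q,B,B_0,C_B$ depends on $k$. We can therefore choose $k$ to make the bracket positive. This gives $E\Lambda_N\ge cN$ for some $c>0$ and all large $N$.

Finally, the upper bound in (2) shows that, for every $A$,
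$$\Lambda_N-\Lambda^0_N\le A\langle O\rangle+\sum_{t\le N}(\xi_t-A)^+,$$
where $E\langle O\rangle=E\,O(\pi_G)$. Choose $A$ with $E(\xi-A)^+<c/2$ and use (3). □

## 4. Wild Roads: The Challenging Regime

We now show that the generic model loses a faint wild road. By Theorem 1, the high-level model still finds it.

**Theorem 3.** *In both imaging models, if the road is wild then there is $\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$, there is $C$ with*
$$E\,O(\pi_G)\le N^{1/3}(\log N)^{C}\quad\text{for all large }N.$$

### 4.1. The Gain in a Block

We strengthen the road by replacing $\xi_t$ with $\xi_t+\varepsilon$. For $s\le t$, let $W(s,t)$ be $\xi_s+\varepsilon$ plus the strengthened value of the paths from $(\gamma_s,s)$ to $(\gamma_t,t)$. For a block of rows $(t_0,t_0+T]$, define the *gain*
$$G=\max_{t_0<s\le t\le t_0+T}\big\{W(s,t)+\theta(T)|\gamma_t-\gamma_s|\big\}\ \ge0.$$
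A bound on $G$ limits what a path can earn from the road. It also records that the path must pay for moving sideways.

For a nonnegative variable $Z$ attached to the block, let $\|Z\|$ be the infimum of the constants $u$ such that
$$E[e^{Z/u}\mid\gamma,\omega,\xi\text{ in rows}\le t_0]\le2\quad\text{almost surely}.$$
This satisfies the triangle inequality. If the conditional expectation is at most $A\ge2$, then $\|Z\|\le u\log_2A$ by Jensen's inequality.

We also use a form of Khas'minskii's lemma. Let $X$ count the occurrences in a finite adapted sequence of events. Suppose that, at every time, the conditional expected number of later occurrences is at most $v\ge1$. Expanding the product over the events gives $E(1+1/(2v))^X\le\sum_{r\ge0}2^{-r}$. Hence
$$Ee^{X/(3v)}\le2.\tag{9}$$

Put $\nu=3/(\zeta-2/3)$ and $u(T)=\sigma(T)(\log T)^{\nu+2}$. Call a length $T$ **controlled** if $\|G\|\le u(T)$ for every block of that length.

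### 4.2. From One Scale to the Next

**Lemma 4.** *There is $T_*$, depending only on the constants in (5), with the following property. If $T\ge\max(T_*,\kappa^2)$ is controlled, then so is $T'=MT$, where $M=\lceil(\log T)^\nu\rceil$.*

**Proof:** Split a block of length $T'$, with gain $G'$, into $M$ sub-blocks with gains $G_1,\dots,G_M$. Write $u=u(T)$ and $\theta'=\theta(T')$. We need three auxiliary variables.

First, let $F$ be the maximum of $L((\gamma_s,s),(\gamma_t,t))+2\theta'|\gamma_t-\gamma_s|$ over $s\le t$ in the block. The road is independent of the clutter, so Lemma 1 gives
$$\|F\|\le C\sigma(T')\log T'.\tag{10}$$

Second, for a column $y$, let $X_y$ count the sub-blocks in which the road comes within $T^\zeta$ of $y$. Let $X$ be the maximum of $X_y$ over $|y-\gamma_{t_0}|\le T'$. By (5) and (9),
$$\|X\|\le CM^{1-\zeta}\log T'.$$

Third, let $Z=\sum_j(G_j-u\log M)^+$. Given the rows before sub-block $j$, the expectation of $e^{(G_j-u\log M)^+/u}$ is at most $1+2/M$. Conditioning successively gives the bound $e^2$ for $e^{Z/u}$, so $\|Z\|\le3u$.

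Now consider the paths from $(\gamma_s,s)$ to $(\gamma_t,t)$ in the block. The *pattern* of a path consists of the set $S$ of sub-blocks in which it touches the road, together with its first and last contact in each. There are at most $T^{3M}$ patterns.

Fix a pattern, and list these first and last contacts in order. Let $d$ be the sum of the absolute column differences between consecutive entries, so that $d\ge|\gamma_t-\gamma_s|$. The part of the path within sub-block $j$, from first to last contact, is bounded using $G_j$. Between these parts the path avoids the road, and is bounded using $F$. Since $\theta(T)=M^{1/3}\theta'\ge2\theta'$, the contribution of the pattern to $W(s,t)+\theta'|\gamma_t-\gamma_s|$ is at most
$$\sum_{j\in S}G_j+MF-\theta'd.\tag{11}$$

If $d\le T^\zeta$, all the listed contacts are within $T^\zeta$ of $\gamma_s$. Then $|S|\le X$, and (11) is at most $Xu\log M+Z+MF$.

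If $d>T^\zeta$, the sideways motion is too expensive. Indeed, since $\zeta>2/3$ and $\kappa\ge1$, for large $T$ we have
$$\theta'T^\zeta=\tfrac12(\kappa M)^{-1/3}T^{\zeta-1/3}\ \ge\ Mu\log M.$$
So (11) is at most $Z+MF$.

Combining the patterns gives $G'\le Xu\log M+Z+MF+3M\log T$. Since $\sigma(T')\ge1$,
$$\|G'\|\le CM^{1-\zeta}u\log M\log T'+CM\sigma(T')\log T'.$$
We have $M^{1-\zeta}\le M^{1/3}(\log T)^{-3}$ and $M^{1/3}u\le u(T')$. So each of the two terms is at most $Cu(T')/\log T$, which proves the lemma. □

### 4.3. The Overlap

**Proof of Theorem 3:** We first find one controlled length $T_0\ge\max(T_*,\kappa^2)$. This is the only place where the contrast must be small.

In the exponential model, fix a large $T_0$. Then $G\le F+\sum_t(\xi_t+\varepsilon)$, where $F$ is defined as above for a block of length $T_0$. For small $\varepsilon$ the sum has norm at most $2$. By the argument for (10), $T_0$ is controlled.

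In the gamma model take $T_0=\lceil\kappa^2\rceil$, which is large when $\varepsilon$ is small. We have
$$2Ee^\omega=\frac{2e^{\psi(\kappa/2)}}{\kappa-1}=1+O(\kappa^{-2}),\qquad Ee^{\xi+\varepsilon}\le e^{4/\kappa}.$$
Averaging over $\omega$ and $\xi$ therefore gives
$$E\big[e^{W(s,t)+\theta(T_0)|\gamma_t-\gamma_s|}\mid\gamma\big]\le C\,E\exp\{(4X+|\Delta|)/\kappa\}.\tag{12}$$
On the right, $\Delta$ is the displacement of a simple random walk of $t-s$ steps from $(\gamma_s,s)$, and $X$ is its number of contacts with the road.

From any position, the walk has at most $2\sqrt r$ expected contacts in the next $r$ steps. Split the walk into a bounded number of pieces, each of length at most $(\kappa/48)^2$. By (9), $Ee^{8X/\kappa}\le C$. Also $Ee^{2|\Delta|/\kappa}\le C$. By Cauchy-Schwarz, (12) is bounded by an absolute constant. Summing over $s,t$ gives $\|G\|\le C\log T_0\le u(T_0)$.

In both models, Lemma 4 now supplies, for each large $N$, a controlled length $T$ with $N\le T\le2N(\log N)^\nu$. Let $G$ be the gain of $(0,T]$. Let $\Lambda_N^+$ be the version of $\Lambda_N$ with the strengthened road. Splitting paths at their first and last contacts in rows $1,\dots,N$ gives
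$$\Lambda_N^+\le G+2F_N+C\log N.$$
On the other hand, (2) gives $\varepsilon\langle O\rangle\le\Lambda_N^+-\Lambda_N$, and (A2) gives $E\Lambda_N\ge E\Lambda_N^0\ge-CN^{1/3}$. The result follows from $EG\le u(T)$ and (3). □

## 5. Roman Roads

We now give a family of priors for which Theorems 2 and 3 cover every case. A *Roman road of index $\alpha>1$* consists of straight sections. Their lengths are i.i.d., with $P(\ell\ge j)=j^{-\alpha}$ for $j\ge1$. Each section heads left or right according to a fair coin. To make the moves stationary, the initial section has length $\ell_0$ with $P(\ell_0=j)=j^{-\alpha}/E\ell$.

**Theorem 4.** *In both imaging models, the generic estimate finds a Roman road at every contrast if, and only if, $\alpha\ge3/2$. For $1<\alpha<3/2$, all sufficiently small contrasts are in the Challenging regime.*

**Proof:** Let $S_n$ be the displacement after $n$ ordinary sections, and let $R_n=\max_{i\le n}|S_i|$. Truncating the lengths at $u$ and using Kolmogorov's inequality gives
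$$P(R_n>u)\le Cnu^{-\min(\alpha,3/2)}.\tag{13}$$

*If $\alpha\ge3/2$ the road is tame.* We have $\max_{t\le n}|\gamma_t|\le\min(\ell_0,n)+R_n$ and $E\min(\ell_0,n)\le C\sqrt n$. With (13), this gives the first part of (4).

For $\beta>0$, the first $n$ ordinary lengths are all at most $\beta n^{2/3}$ with probability bounded away from zero as $n\to\infty$. Given this event, they are still independent, and $S_n$ has variance at most $C\beta^{1/2}n^{4/3}$. Taking $\beta$ small and using Kolmogorov's inequality gives the second part of (4).

*If $\alpha<3/2$ the road is wild, with $\zeta=1/\alpha$.* Fix $t,n,M,y$, and call $[y-n^\zeta,y+n^\zeta]$ the strip. We must count the blocks of $n$ rows in which the road visits the strip. One section spends at most $3n$ consecutive rows there, so it accounts for at most four blocks.

Condition on the initial section and on all sections begun before row $t$. Divide the later sections into groups of $n$, numbered $0,1,\dots$. Each group lasts at least $n$ rows, so only the first $M$ groups matter.

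For one group put $Y=\sum_i\min(\ell_i,n)/n$. The summands are independent and lie in $[0,1]$, and $EY\le E\ell$. So every moment of $Y$ is bounded uniformly in $n$.

At most $2+2Y$ blocks contain an end of one of the group's sections. To see this, choose one end from every second such block; consecutive choices are at least $n$ rows apart. Every other block met by the group lies inside a section of length at least $n$, and there are at most $Y$ such sections. The group therefore accounts for at most $2+6Y$ blocks.

Group $g\ge1$ can visit the strip only if it starts within $n^\zeta+R$ of $y$, where $R$ is its own maximal displacement. Its starting column is independent of $(Y,R)$. Gnedenko's local limit theorem gives $\sup_xP(S_{gn}=x)\le C(gn)^{-\zeta}$. So the expected contribution of the group is at most
$$C(gn)^{-\zeta}\,E\big[(2+6Y)(2n^\zeta+2R+1)\big]\le Cg^{-\zeta}.$$
The last step uses Hölder's inequality, since (13) gives $(ER^r)^{1/r}\le Cn^\zeta$ for $1<r<\alpha$.

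The section in progress at row $t$ and group $0$ contribute a bounded amount. Summing over $g<M$ proves (5). The theorem now follows from Theorems 1–3. □

No fixed set of local statistics distinguishes the two cases. Take a Roman road with $\alpha<3/2$, and its Markov approximation of any order $k$. The two priors give the same frequency to every pattern of $k+1$ moves. Yet the Markov road is tame, so the generic model finds it at every contrast, and loses the Roman road when the contrast is small.

## 6. Summary and Conclusions

On a tree, the need for high-level knowledge is measured by entropy. On the planar lattice at low contrast, we have shown that it depends on the wandering exponent of the road. The generic model finds every tame road at every contrast. It loses every faint wild road, although the high-level model finds it. For Roman roads the boundary is $\alpha=3/2$, and the boundary case is Easy.

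The fraction recovered in Theorem 2 may be extremely small. For a straight defect, the gain per row vanishes faster than any power of $\varepsilon$ (Sarkar et al., 2021). So our results are consistent with faint roads appearing impossible to find in small simulations.

The results have three limitations. They concern the two-move pyramid and two imaging models for which the clutter is exactly solvable. Tame and wild roads do not exhaust all ergodic priors. Finally, Theorem 3 concerns the factorizable generic model, and not every procedure that lacks knowledge of $P_H$. We expect it to hold for generic Markov models of any finite order, but we have not proved this.

## Appendix: Results on the Clutter

Without the road, the exponential model is exponential last passage percolation, and the gamma model is the log-gamma polymer. The scores are centred so that values in the vertical direction have zero growth rate.

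**(A1) Moment bound.** Suppose that $v$ is reached from $u$ by $i$ moves of one kind and $j$ of the other, and that $0<\lambda<\kappa/2$. Then $Ee^{\lambda L(u,v)}$ is at most
$$e^{-2\lambda(i+j)}\frac{(1+2\lambda)^i}{(1-2\lambda)^j}\qquad\text{or}\qquad e^{\lambda\psi(\kappa/2)(i+j)}\Big[\frac{\Gamma(\kappa/2)}{\Gamma(\kappa/2+\lambda)}\Big]^i\Big[\frac{\Gamma(\kappa/2-\lambda)}{\Gamma(\kappa/2)}\Big]^j,$$
in the exponential and gamma models respectively.

This follows from an identity of Rains (2000) and Emrah et al. (2023); see Landon and Sosoe (2023) for polymers. In the stationary models on the quadrant (Balázs et al., 2006; Seppäläinen, 2012), the boundary weights have rate, or shape, $\kappa/2$. Change this parameter to $\kappa/2+\lambda$ on the first axis, and let $\hat L(i,j)$ be the resulting centred value. The identity says that $Ee^{\lambda\hat L(i,j)}$ equals the expression above. Now $\hat L(i+1,j+1)$ is at least $\hat L(1,1)$ plus an independent copy of $L(u,v)$. Dividing the two identities gives the bound.

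**(A2) Mean values.** For each $B$ there is $C_B$, which may depend on $\kappa$, such that $EL((0,0),(x,n))\ge-C_Bn^{1/3}$ for all large $n$ and all pixels with $|x|\le Bn^{2/3}$. This follows from the explicit limit shapes and the lower tail bounds of Ledoux and Rider (2010) and Basu et al. (2024).

**(A3) Scaling limit.** The directed landscape $\mathcal L(x,s;y,t)$, defined for $s<t$, is the continuous random function constructed by Dauvergne, Ortmann and Virág (2022). In each model there are $c_1,c_2>0$ such that, with arguments rounded to pixels,
$$\frac{L\big((c_1n^{2/3}x,\,sn),(c_1n^{2/3}y,\,tn)\big)}{c_2n^{1/3}}\ \longrightarrow\ \mathcal L(x,s;y,t)$$
in law, uniformly on compact subsets of $\{s<t\}$. See Dauvergne and Virág (2021, Theorem 1.7) for the exponential model and Zhang (2025) for the gamma model. This result is used only in proving Theorem 2.

**(A4) Geodesics.** The law of $\mathcal L$ is invariant under translations and under the $1:2:3$ rescaling of value, space and time. The geodesic $\Pi$ from $(0,0)$ to $(0,1)$ has the same law as its flip $t\mapsto-\Pi(1-t)$. The following hold almost surely (Dauvergne, Sarkar and Virág, 2022, Theorem 1.3, Proposition 2.5 and Lemmas 2.7, 3.1, 3.3).

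* Geodesics exist between all points with $s<t$. They are unique between rational points, and $\Pi$ is not constant.
* Geodesics over the same time interval, with strictly ordered starting points and similarly ordered end points, are weakly ordered at all times.
* A sequence of geodesics whose end points converge, to points at distinct times, has a subsequence converging to a geodesic.
* If geodesics with rational end points converge to a geodesic, they eventually coincide with it on each compact interval of interior times.
* For each $s<t$, we have $\mathcal L(x,s;y,t)=-(x-y)^2/(t-s)+O(\log^2(2+|x|+|y|))$.

**(A5) The environment of a geodesic** (Dauvergne, Sarkar and Virág, 2022, Theorem 1.1). Fix $0<s<1$. Centre the strip of times $[s,s+h]$ at the maximizer of $x\mapsto\mathcal L(0,0;x,s)+\mathcal L(x,s+h;0,1)$, and rescale it to unit duration. The centre is independent of the strip, so the rescaled landscape has the law of $\mathcal L$ on $[0,1]$.

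As $h\to0$, the rescaled landscape and the rescaled piece of $\Pi$ converge jointly in law, uniformly on compact sets, to $(\mathcal L,\Pi^*)$. Here $\Pi^*$ is the unique geodesic whose ends maximize
$$\mathcal B(x)-\mathcal R(x)+\mathcal L(x,0;y,1)-\mathcal B(y)-\mathcal R(y).$$
The process $\mathcal B$ is a two-sided Brownian motion, $\mathcal R$ is a two-sided Bessel-3 process, and $\mathcal B,\mathcal R,\mathcal L$ are independent.

Finally, we prove the consequence of (A3) that was used in Lemma 3.

**Lemma 5.** *In a coupling where (A3) holds almost surely, the following is almost surely true for all $w_1,w_2$ at times $t_1<t_2$. Suppose that every geodesic from $w_1$ to $w_2$ stays in an open interval $U$. Then the $\langle\cdot\rangle$-average fraction of rows in which the lattice path between these points lies in $c_1n^{2/3}U$ tends to $1$.*

**Proof:** Fix $t\in(t_1,t_2)$. By bounded convergence, it suffices to show that the paths outside $U$ at time $t$ have value at most $L(w_1,w_2)-cn^{1/3}$, for some $c>0$ and all large $n$. We use rescaled coordinates for points.

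If $y\notin U$ then $\mathcal L(w_1;y,t)+\mathcal L(y,t;w_2)<\mathcal L(w_1;w_2)$. By compactness and (A3), this deals with $y\in[-H,H]\setminus U$, for any fixed $H$.

For $y>H$ we use the crossing inequality
$$L(u,v')+L(u',v)\le L(u,v)+L(u',v'),$$
which holds when $u\le u'$ lie in one row and $v\le v'$ lie in a later row. It follows by exchanging two paths at their first meeting. Apply it above and below time $t$, with $v_1=(H,t_1)$, $v=(H,t)$ and $v_2=(H,t_2)$. The paths to the right of $H$ at time $t$ then have value at most
$$L(w_1,v)+L(v,w_2)+L(v_1,v_2)-L(v_1,v)-L(v,v_2).$$
After rescaling this converges, and by (A4) its limit tends to $-\infty$ as $H\to\infty$. The case $y<-H$ is the same. □
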